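# Exact LMI Conditions for Double-Sum Parameterized LMIs: Possible with One Input, Impossible in General with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a parameterized linear matrix inequality (PLMI) in double-sum form, imposed on the whole simplex, can be replaced by finitely many linear matrix inequalities (LMIs) with no conservatism. We treat the PLMIs of Takagi–Sugeno (T-S) state feedback design with a common quadratic Lyapunov function. With $m$ inputs, it suffices to test $m+1$ rules at a time. With one input and $r$ rules, a PLMI of order $n$ is equivalent to $r(r-1)$ explicit LMIs of order $n+1$. We then decide, for every family of input matrices except one degenerate pattern with $n=2$, whether an exact LMI condition exists, allowing any number of slack variables. We also give a three-rule, two-input plant whose set of Lyapunov matrices is not described by any finite system of LMIs.

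## I. Introduction

In T-S fuzzy control with parallel distributed compensation (PDC), the plant and the controller are weighted by the same membership functions. Design conditions are therefore PLMIs that are quadratic on a simplex [1]. Such a PLMI consists of infinitely many LMIs, and it must be replaced by a finite system before it can be solved.

Many replacements are available. Some use no slack variables [1], [2], and others add them [3]–[5]. Hierarchies based on Pólya's theorem [6], [7] or on triangulation [8] are asymptotically exact, but the level that is needed depends on the data. Kim and Lee [9] used Young's inequality to improve the condition of Tuan et al. [2], at the price of $r2^{r-1}$ LMIs for $r$ rules. They left the comparison with slack variable methods for future work.

Behind this sequence of improvements is the question of whether it can end: does some finite LMI condition lose nothing? The conditions above treat the coefficients of the double sum as unrelated matrices. In a design problem, the two indices are coupled only through the product of an input matrix and a gain. We show that this coupling decides the answer.

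1. With $m$ inputs, the PLMI holds if and only if it holds for every set of at most $m+1$ rules (Theorem 1).
2. With one input, it is equivalent to $r(r-1)$ explicit LMIs (Theorem 2). This covers both examples of [9]. No sufficient condition for the PLMI on the whole simplex can have a larger feasible set.
3. For PLMIs of order $n\ge3$ with given input matrices, an exact finite LMI condition exists if and only if an index $\kappa$ of those matrices is at most one. The orders $n=1,2$ are also classified, apart from one degenerate pattern (Theorem 3).
4. The obstruction already occurs for one fixed plant with three rules and two inputs (Theorem 4).

Several tools come from earlier work. Theorem 1 freezes one factor of a product to obtain a linear program, as in multiplicative programming [10]. Conditions on control Lyapunov functions of single-input families, stated pointwise in the state, appear in [11], and constant Finsler multipliers are studied in [12]. The first convex semialgebraic sets with no LMI description are due to Scheiderer [13], and Fawzi [14] simplified his method. Bodirsky, Kummer and Thom [15] proved that the copositive matrices of order at least five have no such description. With Diananda's theorem [16], this settles unstructured double sums of order $n=1$. Our negative results combine the rescaling arguments of [13]–[15] with three polynomials suited to the control structure. To our knowledge, Theorems 2 and 4, and the negative part of Theorem 3 for structured PLMIs with $n\geq2$, are new.

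*Notations:* We write $\mathbb I_r=\{1,\dots,r\}$ with $r\ge2$, and $\Delta_r=\{h\in\mathbb R^r: h\ge0,\ \sum_ih_i=1\}$. The space of real symmetric $n\times n$ matrices is $\mathbb S^n$. We set $\mathrm{He}(X)=X+X^T$, and $\star$ denotes a block fixed by symmetry. The $i$th unit vector is $e_i$. For a singly indexed family, $X(h)=\sum_ih_iX_i$.

## II. Problem Formulation

We study the PLMI

$$\Phi(h)=\sum_{i=1}^r\sum_{j=1}^rh_ih_j\Phi_{ij}\prec0\qquad\text{for all }h\in\Delta_r, \tag{1}$$

where $\Phi_{ij}\in\mathbb S^n$. As in [2] and [9], no information about the shapes of the membership functions is used. The result of Kim and Lee can be stated as follows.

**Lemma 1 (Theorem 1 of [9]).** The PLMI (1) holds if

$$\Phi_{ii}+\frac12\sum_{j\in J}(\Phi_{ij}+\Phi_{ji})\prec0 \tag{2}$$

for all $i\in\mathbb I_r$ and all $J\subseteq\mathbb I_r\setminus\{i\}$.

In state feedback design, the coefficients have the form

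$$\Phi_{ij}=\Psi_i+\mathrm{He}(U_iV_j), \tag{3}$$

so that $\Phi(h)=\Psi(h)+\mathrm{He}(U(h)V(h))$. The matrices $U_i\in\mathbb R^{n\times m}$ are given, while $\Psi_i\in\mathbb S^n$ and $V_j\in\mathbb R^{m\times n}$ are affine in the decision variables.

For example, take $\dot x=A(h)x+B(h)u$ with the PDC law $u=F(h)Q^{-1}x$ and $Q\succ0$. The stabilization condition [1] has

$$\Psi_i=\mathrm{He}(A_iQ),\qquad U_i=B_i,\qquad V_j=F_j. \tag{4}$$

Its discrete-time counterpart has

$$\Psi_i=\begin{bmatrix}-Q&\star\\A_iQ&-Q\end{bmatrix},\qquad U_i=\begin{bmatrix}0\\B_i\end{bmatrix},\qquad V_j=\begin{bmatrix}F_j&0\end{bmatrix}.$$

In both cases $m$ is the number of inputs. The relevant index of the family $U=(U_1,\dots,U_r)$ is

$$\kappa=\max_{x\in\mathbb R^n}\dim\operatorname{aff}\{U_1^Tx,\dots,U_r^Tx\},$$

where $\operatorname{aff}$ is the affine hull. Clearly $\kappa\le\min\{m,r-1\}$.

A set is *LMI representable* if it is a linear image of the solution set of finitely many strict or nonstrict LMIs. This property is preserved by linear images and preimages. Define

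$$\mathcal C(U)=\{(\Psi_1,\dots,\Psi_r,V_1,\dots,V_r):\text{(1) holds with (3)}\}.$$

An *exact LMI condition* for $U$ is an LMI representation of $\mathcal C(U)$. It may have any size and any number of slack variables, and its coefficients may depend on $U$ in any way. The problem is to decide when such a condition exists, and to construct it when it does.

## III. Main Results

We begin with three lemmas.

**Lemma 2.** Let $\varphi$ and $\psi\ge0$ be continuous on a compact set, with $\varphi<0$ wherever $\psi=0$. Then $\varphi-\rho\psi<0$ everywhere for all large $\rho$.

*Proof:* The set $\{\varphi\ge0\}$ is compact. On it, $\varphi$ is bounded and $\psi$ is bounded away from zero. ∎

**Lemma 3.** For $N_1,N_2\in\mathbb S^q$ and $w_1,w_2\in\mathbb R^q$, the following are equivalent.

(a) $\zeta^TN(h)\zeta<0$ for all $h\in\Delta_2$ and $\zeta\ne0$ with $w(h)^T\zeta=0$.

(b) There is $\nu\in\mathbb R^q$ with $N_l+\mathrm{He}(w_l\nu^T)\prec0$ for $l=1,2$.

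*Proof:* See Appendix A. ∎

The next lemma is a standard consequence of matrix polynomial factorization. It says that slack variable conditions of the type in [4] are exact for two rules.

**Lemma 4.** Let $i\ne j$. Then $\Phi(h)\prec0$ on the edge $h_i+h_j=1$ of $\Delta_r$ if and only if some $Z\in\mathbb R^{n\times n}$ satisfies

$$\begin{bmatrix}\Phi_{ii}&Z\\\star&\Phi_{jj}\end{bmatrix}\prec0,\qquad\Phi_{ij}+\Phi_{ji}\preceq\mathrm{He}(Z).$$

*Proof:* See Appendix A. ∎

### A. Exact Conditions

**Theorem 1.** Under (3), the PLMI (1) holds if and only if $\Phi(h)\prec0$ for every $h\in\Delta_r$ with at most $\kappa+1$ nonzero entries.

*Proof:* Only sufficiency needs proof. Fix $x\ne0$ and $\bar h\in\Delta_r$. Put $v=U(\bar h)^Tx$ and

$$H=\{h\in\Delta_r:U(h)^Tx=v\}.$$

On this polytope, $x^T\Phi(h)x=x^T\Psi(h)x+2v^TV(h)x$ is linear in $h$. It therefore attains its maximum at a vertex $h^*$.

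The polytope is defined by $h\ge0$ and by linear equations with columns $(1,U_i^Tx)$. These columns span a space of dimension at most $\kappa+1$, so $h^*$ has at most $\kappa+1$ nonzero entries. Hence $x^T\Phi(\bar h)x\le x^T\Phi(h^*)x<0$. ∎

Any existing relaxation can thus be applied to $\kappa+1$ rules at a time. Doing this with Lemma 1 gives the following.

**Corollary 1.** Under (3), the PLMI (1) holds if (2) holds for all $i$ and all $J\subseteq\mathbb I_r\setminus\{i\}$ with $|J|\le\kappa$.

For fixed $m$, this replaces the $r2^{r-1}$ LMIs of [9] by a subset of $O(r^{m+1})$ of them. For $m=1$, the remaining conservatism can be removed entirely.

**Theorem 2.** Let (3) hold with $m=1$. The PLMI (1) holds if and only if there exist $\gamma_{ij}=\gamma_{ji}\in\mathbb R$ and $\mu_{ij}=\mu_{ji}\in\mathbb R^n$ such that

$$\begin{bmatrix}\Phi_{ii}&V_i^T-\gamma_{ij}U_i+\mu_{ij}\\\star&-2\gamma_{ij}\end{bmatrix}\prec0\qquad\text{for all }i,j\in\mathbb I_r,\ i\ne j. \tag{5}$$

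*Proof:* By Theorem 1, it suffices to fix $i\ne j$ and consider the edge $h_i+h_j=1$. We show that $\Phi(h)\prec0$ on this edge if and only if the LMIs (5) indexed by $(i,j)$ and $(j,i)$ are feasible. Write $\gamma=\gamma_{ij}$ and $\mu=\mu_{ij}$.

*Sufficiency.* Put $q_l=V_l^T-\gamma U_l+\mu$. By (5) and the Schur complement, $\gamma>0$ and $\Phi_{ll}\prec-q_lq_l^T/(2\gamma)$ for $l=i,j$. Let $d=U_i-U_j$ and $g=(V_i-V_j)^T$. On the edge,

$$\Phi(h)=h_i\Phi_{ii}+h_j\Phi_{jj}-h_ih_j\mathrm{He}(dg^T).$$

We have $q_i-q_j=g-\gamma d$. Young's inequality, in the form $(g+\gamma d)(g+\gamma d)^T\succeq0$, gives

$$-\mathrm{He}(dg^T)\preceq\frac1{2\gamma}(q_i-q_j)(q_i-q_j)^T.$$

Therefore

$$\begin{aligned}2\gamma\Phi(h)&\prec-h_iq_iq_i^T-h_jq_jq_j^T+h_ih_j(q_i-q_j)(q_i-q_j)^T\\&=-(h_iq_i+h_jq_j)(h_iq_i+h_jq_j)^T\preceq0.\end{aligned}$$

*Necessity.* For $l=i,j$, put

$$N_l=\begin{bmatrix}\Psi_l&V_l^T\\V_l&0\end{bmatrix},\qquad w_l=\begin{bmatrix}-U_l\\1\end{bmatrix},\qquad S_l=\begin{bmatrix}I&0\\U_l^T&1\end{bmatrix}.$$

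Let $h$ lie on the edge, and let $\zeta=(x,v)\ne0$ satisfy $w(h)^T\zeta=0$. Then $v=U(h)^Tx$, so $x\ne0$ and $\zeta^TN(h)\zeta=x^T\Phi(h)x<0$. Lemma 3 yields $\nu=(\mu,-\gamma)$ with $N_l+\mathrm{He}(w_l\nu^T)\prec0$ for $l=i,j$. Now

$$S_l^TN_lS_l=\begin{bmatrix}\Phi_{ll}&V_l^T\\V_l&0\end{bmatrix},\qquad S_l^Tw_l=\begin{bmatrix}0\\1\end{bmatrix},\qquad S_l^T\nu=\begin{bmatrix}\mu-\gamma U_l\\-\gamma\end{bmatrix}.$$

Congruence by $S_l$ therefore gives (5). ∎

**Remark 1.** Because the $U_i$ are given, (5) is jointly affine in the design and slack variables. Its total row size is $r(r-1)(n+1)$, and it adds $r(r-1)(n+1)/2$ scalar variables. The row sizes in [2] and [9] are $nr^2$ and $nr2^{r-1}$. In [9], Young's inequality is applied to the membership functions. Here it is applied to the input channel, where it loses nothing.

**Remark 2.** Theorem 2 also covers several inputs when only one input direction depends on the rule, that is, when $U_i=U_0+u_ic^T$. One replaces $(\Psi_i,U_i,V_i)$ by $(\Psi_i+\mathrm{He}(U_0V_i),\,u_i,\,c^TV_i)$, which leaves $\Phi(h)$ unchanged.

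For continuous-time stabilization, let $\mathcal Q$ be the set of $Q\succ0$ for which some gains $F_j$ satisfy (1) with (4). A standard elimination argument shows that $Q\succ0$ belongs to $\mathcal Q$ if and only if

$$x^TA(h)Qx<0\quad\text{whenever } h\in\Delta_r,\ x\ne0,\ B(h)^Tx=0. \tag{6}$$

Necessity is immediate. For sufficiency, take $F_j=-\rho B_j^T$ and use Lemma 2.

Condition (6) is also necessary for any feedback $u=u(h,x)$ to give $x^TQ^{-1}x$ a negative derivative for all $h$ and all $x\neq0$. This follows by evaluating the derivative at the state $Qx$. Thus $\mathcal Q$ does not depend on the choice of the PDC structure.

**Corollary 2.** Let $m=1$ and $Q\succ0$. Then $Q\in\mathcal Q$ if and only if, for each pair $i<j$, some row vector $K_{ij}$ satisfies

$$\mathrm{He}(A_iQ+B_iK_{ij})\prec0,\qquad\mathrm{He}(A_jQ+B_jK_{ij})\prec0.$$

*Proof:* For fixed $x$, the inequality in (6) is linear in $h$. The vertices of $\{h\in\Delta_r:B(h)^Tx=0\}$ have at most two nonzero entries. So (6) need only be checked on edges, where Lemma 3 applies. ∎

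### B. Limits of Exact Conditions

Let $s\in\mathbb R^k_{>0}$ and $y\in\mathbb R^p$. A *fractional polynomial* is a finite real linear combination of monomials $s^\alpha y^\beta$ with $\alpha\in\mathbb Q^k$ and $\beta\in\mathbb Z_{\ge0}^p$. We need two further lemmas.

**Lemma 5.** Each of the following polynomials is nonnegative for $s\ge0$ and real $y$. None is a sum of squares of fractional polynomials.

$$\begin{aligned}
f_1&=(1+s_1+s_2-y_1-y_2)^2+s_1y_1^2+s_2y_2^2-3s_1s_2,\\
f_2&=(s_1+s_2+s_3-1)^2+s_1y^2+s_2(1-y)^2-\tfrac12s_1s_2,\\
f_3&=(1+s_1+s_2+s_3+s_4)^2-4(s_1+s_1s_2+s_2s_3+s_3s_4+s_4),\\
f_4&=\big(y+s_1(1-y)+s_2\big)^2-4s_1y(1-y).
\end{aligned}$$

*Proof:* See Appendix B. ∎

**Lemma 6.** Let $k\ge2$, $p\ge0$ and $T=\{s\in\mathbb R^k:s\ge0,\ \sum_is_i\le1\}$. Let $\mathcal P$ be a nonempty LMI representable set of polynomials that are nonnegative on $T\times\mathbb R^p$. Let $Y\subseteq\mathbb R^p$ be nonempty and open.

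Then there are $y^0\in Y$ and integers $\nu_1=1$ and $3\le\nu_2\le\dots\le\nu_k$ with the following property. Put $\sigma_i=\varepsilon^{\nu_i}$ and $\delta=\sigma_k^3$. If $g_\varepsilon\in\mathcal P$ and

$$\lim_{\varepsilon\downarrow0}g_\varepsilon(\sigma_1s_1,\dots,\sigma_ks_k,\,y^0+\delta y)=f(s,y)$$

for all $s>0$ and all $y$, then $f$ is a sum of squares of fractional polynomials.

*Proof:* See Appendix C. ∎

**Theorem 3.** The set $\mathcal C(U)$ is LMI representable if $\kappa\le1$, or if $n=1$ and $\kappa\le3$. It is not LMI representable in any of the following cases:

1. $n\ge3$ and $\kappa\ge2$;
2. $n=2$ and $\kappa\ge3$;
3. $n=1$ and $\kappa\ge4$;
4. $n=\kappa=2$ and some difference $U_i-U_j$ has rank two.

*Proof:* For $\kappa\le1$, combine Theorem 1 with Lemma 4.

Let $n=1$ and $\kappa\le3$. By Theorem 1, (1) holds exactly when all principal submatrices of $[-\Phi_{ij}-\Phi_{ji}]$ of order at most four are strictly copositive. By [16], a copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise nonnegative one. It is strictly copositive exactly when the first summand can be taken positive definite. This is an LMI condition.

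Now suppose that $\mathcal C(U)$ is LMI representable in one of cases 1–4. Take, respectively,

$$(k,p,f)=(2,2,f_1),\quad(3,1,f_2),\quad(4,0,f_3),\quad(2,1,f_4).$$

*Step 1: a set of polynomials.* Choose $x_0$ attaining the maximum in the definition of $\kappa$. Number the rules so that, with $D_i=U_{i+1}-U_1$, the vectors $D_1^Tx_0,\dots,D_k^Tx_0$ are linearly independent. In case 4 we may also require that $D_1$ have rank two, since any such difference has $D_1^Tx_0\ne0$.

Extend $x_0$ to linearly independent vectors $x_0,\dots,x_p\in\mathbb R^n$, and put

$$x(y)=x_0+\sum_{j=1}^py_jx_j,\qquad D(s)=\sum_{i=1}^ks_iD_i,\qquad h(s)=\Big(1-\sum_is_i,\ s_1,\dots,s_k,\ 0,\dots,0\Big).$$

Consider the linear map

$$(\Psi,V)\mapsto g(s,y)=-x(y)^T\Phi(h(s))x(y).$$

Let $\mathcal L$ be its range, and let $\mathcal P$ be the image of $\mathcal C(U)$. Then $\mathcal P$ satisfies the hypotheses of Lemma 6. We record three facts.

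(F1) $\mathcal L$ contains every polynomial that is affine in $s$ and has degree at most two in $y$. To see this, take $V=0$ and vary $\Psi_1,\dots,\Psi_{k+1}$.

(F2) $\mathcal L$ contains $\big(x(y)^TD(s)v\big)\,l(s,y)$ for every $v\in\mathbb R^m$ and every $l$ that is affine in $s$ and affine in $y$. Indeed, $\Psi=0$ and $V_j=vc_j^T$ with suitable $c_j$ give $\big(x(y)^T(U_1+D(s))v\big)\,l(s,y)$. The term containing $U_1$ is removed by (F1).

(F3) If $g\in\mathcal L$ and $g\ge c(1+|y|^2)$ on $T\times\mathbb R^p$ for some $c>0$, then $g\in\mathcal P$.

To prove (F3), take a preimage $(\Psi,V)$ of $g$. By homogeneity and continuity, $x^T\Phi(h(s))x<0$ for all $s\in T$ and all nonzero $x\in\operatorname{span}\{x_0,\dots,x_p\}$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of this span. Subtract $\rho\Pi$ from $\Psi_i$ for $i\le k+1$, and subtract $\rho I$ from the other $\Psi_i$. This does not change $g$. Lemma 2, applied on $\Delta_r\times\{|x|=1\}$, shows that (1) holds for large $\rho$.

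*Step 2: approximating $f$ in $\mathcal L$.* Let $Y$ be the set of $y$ for which $D_1^Tx(y),\dots,D_k^Tx(y)$ are linearly independent. It is open and contains $0$. Take $y^0$, $\sigma_i$ and $\delta$ from Lemma 6, with $0<\varepsilon<1$, and write

$$\hat s_i=s_i/\sigma_i,\qquad\hat y=(y-y^0)/\delta,\qquad\chi=(1+\hat s_2)(1+|\hat y|^2).$$

We claim that there are $C>0$, independent of $\varepsilon$, and $\tilde g_\varepsilon\in\mathcal L$ such that

$$|\tilde g_\varepsilon(s,y)-f(\hat s,\hat y)|\le C\varepsilon\chi\qquad\text{on }T\times\mathbb R^p. \tag{7}$$

All error bounds below are uniform on this set.

The terms of $f(\hat s,\hat y)$ that are affine in $\hat s$ lie in $\mathcal L$ by (F1). The other terms are multiples of $\hat s_i\hat s_j$ and, in case 4 only, of $\hat s_i\hat s_j\hat y$ and $\hat s_1^2\hat y^2$.

Since $y^0\in Y$, there are $v_i\in\mathbb R^m$ with $x(y^0)^TD(s)v_i=s_i$. Thus

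$$x(y)^TD(s)v_i=s_i+O(\delta|\hat y|).$$

Multiply this by $s_j/(\sigma_i\sigma_j)$, and note that $\delta/(\sigma_i\sigma_j)\le\varepsilon$. By (F2), $\mathcal L$ contains an element $\hat s_i\hat s_j+O(\varepsilon|\hat y|)$. In case 4, multiplying also by $\hat y$ gives an element $\hat s_i\hat s_j\hat y+O(\varepsilon\hat y^2)$ of $\mathcal L$.

It remains to treat $\hat s_1^2\hat y^2$ in case 4. Choose $W\in\mathbb R^{m\times2}$ with $D_1W=I_2$, and put $\beta(s)=\det(D(s)W)$. Then $\beta(s)=s_1^2+O(s_2)$ on $T$, and

$$\beta(s)\,x(y)^T=x(y)^TD(s)W\operatorname{adj}(D(s)W).$$

The adjugate is linear in $s$, and the two entries of $x(y)$ span the affine functions of $y$. So (F2) shows that $\mathcal L$ contains

$$\sigma_1^{-2}\beta(s)\hat y^2=\hat s_1^2\hat y^2+O(\sigma_2\sigma_1^{-2}\hat s_2\hat y^2).$$

Since $\sigma_2\sigma_1^{-2}\le\varepsilon$, this proves (7).

*Step 3: contradiction.* Put $g_\varepsilon=\tilde g_\varepsilon+2C\varepsilon\chi$, which lies in $\mathcal L$ by (F1). Since $f\ge0$, (7) gives $g_\varepsilon\ge C\varepsilon\chi$. Hence $g_\varepsilon\in\mathcal P$ by (F3).

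For fixed $\hat s>0$ and $\hat y$, the corresponding $s$ lies in $T$ when $\varepsilon$ is small, and (7) gives $g_\varepsilon\to f(\hat s,\hat y)$. By Lemma 6, $f$ is a sum of squares of fractional polynomials. This contradicts Lemma 5. ∎

**Remark 3.** Theorem 3 leaves exactly one case undecided: $n=\kappa=2$, with every $U_i-U_j$ of rank at most one. We do not know whether $\mathcal C(U)$ is LMI representable in that case.

The unstructured problem of [2] and [9] is settled without exception.

**Corollary 3.** The set of all families $(\Phi_{ij})$ in $\mathbb S^n$ that satisfy (1) is LMI representable if and only if $r=2$, or $n=1$ and $r\le4$.

*Proof:* Take $m=rn$ and $U_i=e_i^T\otimes I_n$. Then (3) is a linear map onto the space of all families $(\Phi_{ij})$. So the set in question is LMI representable exactly when $\mathcal C(U)$ is. Here $\kappa=r-1$, and $U_i-U_j$ has rank $n$ for $i\ne j$. Apply Theorem 3. ∎

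For $r\ge5$, this corollary already follows from [15]. For $r,n\ge3$, it is within reach of the methods of [13], [14]. The polynomial $f_4$ supplies the remaining cases $n=2$, $r\in\{3,4\}$.

In Theorem 3 the matrices $\Psi_i$ are free. One might still hope for an exact condition tailored to each plant, or for one obtained by eliminating the gains. Both hopes fail for the following plant. Let

$$U_1=\operatorname{diag}(1,0),\qquad U_2=\operatorname{diag}(0,1),\qquad U_3=0_{2\times2},$$

let $E_i=e_i^T\otimes I_2\in\mathbb R^{2\times6}$, and define

$$A_i=\begin{bmatrix}0&0&E_i\\0&0&0\\-E_i^T&0&-I_6\end{bmatrix},\qquad B_i=\begin{bmatrix}U_i\\-I_2\\0\end{bmatrix},\qquad i\in\mathbb I_3, \tag{8}$$

with block sizes $2,2,6$.

**Theorem 4.** For the three-rule, two-input, tenth-order plant (8), the convex set $\mathcal Q$ is not LMI representable. Consequently, neither is the set of feasible tuples $(Q,F_1,F_2,F_3)$.

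*Proof:* The family $U$ has $n=\kappa=2$, and $U_1-U_2$ has rank two. By Theorem 3, it suffices to show that $\mathcal C(U)$ is a linear image of $\mathcal Q$.

Partition $Q$ and $x=(\xi,v,w)$ as in (8). Consider the linear map

$$Q\mapsto(\Psi,V),\qquad\Psi_i=\mathrm{He}(E_iQ_{31}),\qquad V_i=(E_iQ_{32})^T.$$

It is onto, because the $E_i$ select distinct block rows. Let $\Phi$ be the $2\times2$ double sum formed from $\Psi$, $U$ and $V$.

The equation $B(h)^Tx=0$ means $v=U(h)^T\xi$. If also $w=0$, then

$$2x^TA(h)Qx=2\xi^TE(h)(Q_{31}\xi+Q_{32}v)=\xi^T\Phi(h)\xi. \tag{9}$$

By (6), the map sends $\mathcal Q$ into $\mathcal C(U)$.

Conversely, let $Q\in\mathbb S^{10}$ be a preimage of a point of $\mathcal C(U)$. Then $Q+\rho I$ has the same image, and

$$x^TA(h)(Q+\rho I)x=x^TA(h)Qx-\rho|w|^2.$$

Apply Lemma 2, together with (9), on the compact set $\{(h,x):|x|=1,\ B(h)^Tx=0\}$. For large $\rho$, the matrix $Q+\rho I$ is positive definite and satisfies (6). So the image of $\mathcal Q$ is $\mathcal C(U)$.

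The last assertion follows because $\mathcal Q$ is a projection of the set of feasible tuples. ∎

By Theorem 2 and Lemma 4, no such plant has fewer inputs or fewer rules.

## IV. Examples

Both examples are solved analytically.

**Example 1.** Let $n=m=1$ and $r=2$, with $(U_1,U_2)=(1,-2)$, $V_i=-U_i/2$ and $\Psi_i=-\varepsilon$. Then

$$\Phi(h)=-\varepsilon-(h_1-2h_2)^2,$$

so (1) holds exactly when $\varepsilon>0$. Lemma 1 requires $\varepsilon>1/2$. The LMIs (5) hold for every $\varepsilon>0$, with $\gamma_{12}=1/2$ and $\mu_{12}=0$.

**Example 2.** Consider the benchmark of [5], with the data as printed in [9]:

$$A_1=\begin{bmatrix}1.59&-7.29\\0.01&0\end{bmatrix},\quad A_2=\begin{bmatrix}0.02&-4.64\\0.35&0.21\end{bmatrix},\quad A_3=\begin{bmatrix}-a&-4.33\\0&0\end{bmatrix},$$

$$B_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad B_2=\begin{bmatrix}8\\0\end{bmatrix},\qquad B_3=\begin{bmatrix}6-b\\-1\end{bmatrix}.$$

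Fix $a=2$. We show that the LMIs (5), with (4) and $Q\succ0$, are feasible if and only if

$$b<b^*=5.4+\frac2{1.596}=6.6531\ldots$$

Up to scaling,

$$Q=\begin{bmatrix}\rho+\omega^2&-\omega\\-\omega&1\end{bmatrix},\qquad\rho>0.$$

At $x=(0,1)$, condition (6) says that $\omega>0.6$. At $x=(1,v)$, put $d=v-\omega$, $\theta=v+b-6$ and $\phi_i=x^TA_iQx$. By the reduction to edges, the rest of (6) says that

$$P_1=\theta\phi_1+\phi_3<0,\qquad P_2=\tfrac18\theta\phi_2+\phi_3<0\qquad\text{for all }\theta\ge0.$$

A direct computation gives

$$P_1=\big[\theta(1.59+0.01v)-2\big](\rho-\omega d)-(7.29\theta+4.33)d.$$

Suppose that $b\ge b^*$. The bracket is negative at $\theta=0$ and nonnegative at $v=0.6$. It therefore vanishes at a point with $\theta>0$ and $v\le0.6<\omega$. There $P_1>0$, so the problem is infeasible.

For the converse, put $\theta^*=2/1.596$. First take $b=b^*$, $\omega=0.6$ and

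$$\rho=\frac{7.29\theta^*+4.33}{1.596+0.01\theta^*}\approx8.371.$$

Then, with rounded coefficients in the second line,

$$P_1=-d^2\big[7.29-0.01\rho+0.6(1.596+0.01\theta)\big],$$

$$P_2\approx-0.215\theta^2-2.62\theta-12.82,\qquad\phi_3\approx-3.13\theta-12.82.$$

Hence $P_1\le0$, $P_2<0$ and $\phi_3<0$ for $\theta\ge0$.

Now lower $b$ and keep $Q$. At each $v$ that still has $\theta\ge0$, the new $P_i$ is a convex combination of the old $P_i$ and $\phi_3$, with positive weight on $\phi_3$. So both inequalities are strict.

Finally, increase $\omega$ slightly. The cubic $P_1$ has a negative leading coefficient, so it stays negative on $\theta\ge0$. The same holds for the part of $P_2$ of degree at most two in $\theta$. The cubic coefficient of $P_2$ is $(0.21-0.35\omega)/8<0$. Thus (6) holds for every $b<b^*$.

## V. Conclusions

For double-sum PLMIs of the form (3) on the whole simplex, the input matrices determine whether conservatism can be removed. With one input, the LMIs (5) are necessary and sufficient, and their number is quadratic in the number of rules. With two inputs and three rules, no finite LMI condition is exact in general, even for a fixed plant and with arbitrary slack variables. In every case, a relaxation need only be applied to $m+1$ rules at a time.

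The pattern described in Remark 3 remains open. Lyapunov matrices that depend on the membership functions generally lead to PLMIs outside the form (3), and it would be useful to find the corresponding boundary for them.

## Appendix A: Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* Taking convex combinations shows that (b) implies (a).

Suppose that (a) holds and (b) fails. Separate the affine space of pairs $\big(N_l+\mathrm{He}(w_l\nu^T)\big)_{l=1,2}$ from the open cone of negative definite pairs. This gives $X_1,X_2\succeq0$, not both zero, with

$$X_1w_1+X_2w_2=0,\qquad\operatorname{tr}(N_1X_1)+\operatorname{tr}(N_2X_2)\ge0. \tag{10}$$

By (a) at $h=e_l$, every nonzero $X\succeq0$ with $Xw_l=0$ has $\operatorname{tr}(N_lX)<0$. Hence (10) forces $\zeta=X_1w_1=-X_2w_2$ to be nonzero.

It follows that $\alpha_l=w_l^TX_lw_l>0$, with $w_1^T\zeta=\alpha_1$ and $w_2^T\zeta=-\alpha_2$. Put $Y_l=X_l-\zeta\zeta^T/\alpha_l$. Then $Y_l\succeq0$ by the Cauchy–Schwarz inequality, and $Y_lw_l=0$. So $\operatorname{tr}(N_lY_l)\le0$.

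Moreover, $(w_1/\alpha_1+w_2/\alpha_2)^T\zeta=0$, so (a) gives

$$\zeta^T(N_1/\alpha_1+N_2/\alpha_2)\zeta<0.$$

Adding the three inequalities contradicts (10). ∎

*Proof of Lemma 4:* For sufficiency, multiply the block matrix by $[h_iI\ \ h_jI]$ on the left and by its transpose on the right.

For necessity, choose $\varepsilon>0$ so that

$$R(t)=-\Phi_{ii}-t(\Phi_{ij}+\Phi_{ji})-t^2\Phi_{jj}-\varepsilon(1+t^2)I\succeq0\qquad\text{for all }t\ge0.$$

A real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ has the form $G^TG$, with $G$ a rectangular matrix polynomial [17]. Thus $R(\tau^2)=G^TG$ with $G=G_0+\tau G_1+\tau^2G_2$. Comparing the coefficients of $1$, $\tau^2$ and $\tau^4$ shows that $Z=-G_0^TG_2$ has the required properties. ∎

## Appendix B: Proof of Lemma 5

The polynomial $f_3$ is the Horn form with one variable set to one. Both claims about it are known; see [15, Example 3.4]. We treat the other three.

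*Nonnegativity.* By continuity, we may assume $s>0$. For $f_1$, the Cauchy–Schwarz inequality gives

$$f_1+3s_1s_2\ge\frac{(1+s_1+s_2)^2}{1+1/s_1+1/s_2}=\frac{(1+s_1+s_2)^2}{s_1+s_2+s_1s_2}\,s_1s_2\ge3s_1s_2.$$

For $f_2$, put $\rho=s_1+s_2$. Then $s_1y^2+s_2(1-y)^2\ge s_1s_2/\rho$, which settles the case $\rho\le2$. If $\rho>2$, then $s_1s_2\le\rho^2/4$ gives

$$f_2\ge(\rho-1)^2-\rho(\rho-2)/8>0.$$

For $f_4$, the claim is clear unless $0\le y\le1$. In that range it follows from $(y+s_1(1-y))^2\ge4s_1y(1-y)$.

*Sums of squares.* If $f=\sum G^2$, then the exponents of each $G$ lie in one half of the convex hull of the exponents of $f$ [18]. This extends to fractional polynomials by substituting powers of the $s_i$ and multiplying by an even monomial. We use it throughout.

Suppose that $f_1$, $f_2$ or $f_4$ equals $\sum G^2$. Then each $G$ is affine in $y$, has nonnegative exponents, and has total degree at most one in $s$.

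The polynomials $f_1$ and $f_2$ share the form

$$\ell^2+s_1y_1^2+s_2y_2^2-\gamma s_1s_2,\qquad\gamma>0,$$

where $\ell$ is the affine function being squared, and $(y_1,y_2)=(y,1-y)$ for $f_2$. We show that in both cases every summand has the form

$$G=c_0\ell+c_1\sqrt{s_1}\,y_1+c_2\sqrt{s_2}\,y_2+c_3\sqrt{s_1s_2}. \tag{11}$$

Granting this, all cross terms in $G^2$ have a noninteger exponent. The polynomials $\ell^2$, $s_1y_1^2$, $s_2y_2^2$ and $s_1s_2$ are linearly independent. Comparing the terms with integer exponents therefore gives $-\gamma=\sum c_3^2$, a contradiction.

*Proof of (11) for $f_1$.* Write $G=G_0+G_1y_1+G_2y_2$. The terms of degree two in $y$ give

$$\sum G_1^2=1+s_1,\qquad\sum G_2^2=1+s_2,\qquad\sum(G_1-G_2)^2=s_1+s_2.$$

So $G_i$ depends only on $s_i$, and $G_1-G_2$ is homogeneous of degree $1/2$. Hence $G_i=-c_0+c_i\sqrt{s_i}$ for $i=1,2$, and

$$G=c_0\ell+c_1\sqrt{s_1}\,y_1+c_2\sqrt{s_2}\,y_2+H(s),$$

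where $H$ has degree at most one.

After the substitution $y_1=0$, $y_2=1+s_1+s_2$, we have $\ell=0$ and $f_1$ is divisible by $s_2$. Hence every monomial of $H$ has $s_2$-exponent at least $1/2$. By symmetry, the same holds for $s_1$. Thus $H=c_3\sqrt{s_1s_2}$.

*Proof of (11) for $f_2$.* We use the following fact. Suppose that a fractional polynomial in $(s_1,s_3)$ has nonnegative exponents and degree at most one, and vanishes on the segment $s_1+s_3=1$. Then it is a constant multiple of $s_1+s_3-1$. This follows by substituting $d$th powers and using the irreducibility of $X^d+Y^d-1$.

Write $G=(1-y)G^{(0)}+yG^{(1)}$. Then

$$\sum(G^{(0)})^2=\ell^2+s_2(1-s_1/2).$$

Setting $s_2=0$ and applying the fact gives $G^{(0)}=c_0\ell+H_0$, where all $s_2$-exponents in $H_0$ are positive.

If $H_0\ne0$, let $s_2^\beta\varphi(s_1,s_3)$ be its part of lowest order in $s_2$. On $\ell=0$ we have $|H_0|\le\sqrt{s_2}$. If $\beta<1/2$, letting $s_2\downarrow0$ shows that $\varphi$ vanishes on the segment. This is impossible, because $\varphi\ne0$ has degree less than one. So all $s_2$-exponents in $H_0$ are at least $1/2$.

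In the same way, $G^{(1)}=c_0'\ell+H_1$, where all $s_1$-exponents in $H_1$ are at least $1/2$.

Next, $\sum(G^{(1)}-G^{(0)})^2=s_1+s_2$. So $G^{(1)}-G^{(0)}$ contains only monomials $s_1^\alpha s_2^{1/2-\alpha}$. Its constant term gives $c_0'=c_0$. It follows that $H_1=c_1\sqrt{s_1}+H$ and $H_0=c_2\sqrt{s_2}+H$ with a common $H$. Every monomial of $H$ has $s_1$- and $s_2$-exponents at least $1/2$ and degree at most one. So $H=c_3\sqrt{s_1s_2}$, which proves (11).

*The polynomial $f_4$.* The argument is modeled on the odd-cycle argument for the Horn form. Put

$$\lambda(z)=z_1^2+z_2^2+z_3^2-2z_1z_2-2z_2z_3-2z_3z_1.$$

Then $f_4=\lambda(h_1u_1,h_2u_2,h_3u_3)$ at $h=(1,s_1,s_2)$ and $u=(y,1-y,-1)$.

Homogenize each summand as $G=\sum_{\alpha\in\Delta_3}h^\alpha l_\alpha(u)$, a finite sum in which the $l_\alpha$ are linear forms on the plane $u_1+u_2+u_3=0$. By homogeneity and continuity,

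$$\sum G^2=\lambda(h_1u_1,h_2u_2,h_3u_3)$$

for all $h\ge0$ and all $u$ in this plane.

The right side vanishes at $h=(1,t,0)$, $(u_1,u_2)=(t,1)$. Write $l_{(1-q,q,0)}=a_qu_1+b_qu_2$ for $0\le q\le1$. Then

$$\sum_qt^q(a_qt+b_q)=0\qquad\text{for all }t>0.$$

The coefficients of $1$, $t^2$ and $t$ give $b_0=0$, $a_1=0$ and $a_0+b_1=0$.

The same argument applies to the other two edges. Hence $l_{e_i}=\theta_iu_i$, with $\theta_i+\theta_j=0$ for all $i\ne j$. So all $\theta_i$ vanish, and every $G$ vanishes at $h=e_1$. This contradicts $\lambda(u_1,0,0)=u_1^2$. ∎

## Appendix C: Proof of Lemma 6

Standard facts about semialgebraic functions are taken from [19].

*Step 1: a fixed space of square roots.* This step is the factorization argument used in [13], [14].

A strict LMI $X\succ0$ is equivalent to $\begin{bmatrix}X&I\\I&X'\end{bmatrix}\succeq0$ with a new variable $X'$. So we may write

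$$\mathcal P=\{g_w:\Lambda(w)\succeq0\},$$

with $g_w$ and $\Lambda(w)$ affine in $w$. Restrict $w$ to the affine hull of the feasible set, and compress $\Lambda$ to its range at a relative interior point. We may then assume that $\Lambda(w)\succ0$ for some $w$.

For each $\zeta\in T\times\mathbb R^p$, the affine function $w\mapsto g_w(\zeta)$ is nonnegative on the feasible set. Semidefinite duality gives $Z(\zeta)\succeq0$ and $c(\zeta)\ge0$ with

$$g_w(\zeta)=\operatorname{tr}\big(Z(\zeta)\Lambda(w)\big)+c(\zeta)\qquad\text{for all }w.$$

By semialgebraic selection, $Z$ and $c$ can be taken semialgebraic in $\zeta$. For feasible $w$,

$$g_w=\|\Lambda(w)^{1/2}Z^{1/2}\|_F^2+c.$$

Let $\mathcal V$ be the span of $\sqrt c$ and the entries of $Z^{1/2}$. It is finite-dimensional, and every member of $\mathcal P$ is a sum of squares of elements of $\mathcal V$.

*Step 2: series expansions.* Each of the finitely many generators $v$ of $\mathcal V$ satisfies an equation $P_v(s,y,v)=0$, where $P_v$ is a squarefree polynomial of positive degree in its last variable. Choose a nonzero polynomial $\pi(s,y)$ such that:

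- the leading coefficient and the discriminant of every $P_v$ divide $\pi$;
- every generator is continuous where $\pi\ne0$.

Fix an integer $M>\max\{1,\deg\pi\}$, and substitute

$$s_1=t_1,\qquad s_i=t_is_{i-1}^M\quad(i\ge2).$$

The exponent of $t_j$ in $s^\alpha$ is $\sum_{i\ge j}M^{i-j}\alpha_i$. Among the $\alpha$ occurring in $\pi$, take the least in the lexicographic order that compares $\alpha_k$ first. Since all $\alpha_i<M$, it minimizes these exponents simultaneously, and it alone minimizes the exponent of $t_1$. So $\pi$ is a monomial in $t$ times a polynomial $\tilde\pi(t,y)$ with $\tilde\pi(0,\cdot)\not\equiv0$. Choose $y^0\in Y$ with $\tilde\pi(0,y^0)\ne0$, and put $\eta=y-y^0$.

We use the Abhyankar–Jung theorem [20] in the following form. Suppose that a monic polynomial has coefficients holomorphic near $(t,\eta)=0$, and that its discriminant is a monomial in $t$ times a function that does not vanish at $0$. Then, for some $d$, its roots are convergent power series in $t_1^{1/d},\dots,t_k^{1/d}$ and $\eta$.

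The theorem applies to the monic equation satisfied by $v$ times the leading coefficient of $P_v$. On a small connected region $0<t_i<\tau$, $|\eta|<\tau$, the roots are distinct and $v$ is continuous, so this product coincides with a single root. Thus, on this region, every element of $\mathcal V$ is a convergent power series in $(t^{1/d},\eta)$ divided by a monomial in $t$. Taking real parts makes the coefficients real. From now on, $\mathcal V$ is restricted to this region.

*Step 3: passage to the limit.* Put $\nu_1=1$ and $\nu_i=M\nu_{i-1}+1$. Scaling $t$ by $\varepsilon$ scales $s_i$ by $\sigma_i=\varepsilon^{\nu_i}$.

Give each $t_i$ weight $1$ and each $\eta_j$ weight $3\nu_k$. All weights are positive, so the part of lowest weight of a nonzero element of $\mathcal V$ has finitely many terms. It is therefore a fractional polynomial in $(s,\eta)$.

Choose a basis $v_1,\dots,v_N$ of $\mathcal V$ adapted to the filtration by lowest weight, and let $o_j$ be the lowest weight of $v_j$. The parts of lowest weight are then linearly independent. Collect them in a vector $\mathbf v$. The vector $\mathbf v_\varepsilon$ with entries

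$$\varepsilon^{-o_j}v_j(\sigma_1s_1,\dots,\sigma_ks_k,\,y^0+\delta y)$$

is defined at each $(s,y)\in\mathbb R^k_{>0}\times\mathbb R^p$ for small $\varepsilon$, and it tends to $\mathbf v(s,y)$. By Step 1, there are constant matrices $\Gamma_\varepsilon\succeq0$ with

$$g_\varepsilon(\sigma_1s_1,\dots,\sigma_ks_k,\,y^0+\delta y)=\mathbf v_\varepsilon^T\Gamma_\varepsilon\mathbf v_\varepsilon.$$

Choose $N$ points at which the values of $\mathbf v$ are the columns of an invertible matrix $E$. Let $E_\varepsilon\to E$ be the corresponding matrix for $\mathbf v_\varepsilon$. The positive semidefinite matrices $E_\varepsilon^T\Gamma_\varepsilon E_\varepsilon$ have convergent diagonals, so $\Gamma_\varepsilon$ is bounded as $\varepsilon\downarrow0$. A limit point $\Gamma\succeq0$ satisfies $f=\mathbf v^T\Gamma\mathbf v$. Hence $f$ is a sum of squares of fractional polynomials. ∎
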